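# Single-Loop Adversarial Imitation Learning without Strong Concavity: An Inverse-Square Law for Frank–Wolfe Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation learning (GAIL) is usually run by alternating a policy step with a reward step. Existing global guarantees for general Markov decision processes add a stabilizing device: strong concavity in the reward, an inner loop, policy regularization, optimism, or averaging of the output. We show that none of these is needed. Take the Frank–Wolfe policy gradient step, and scale its stepsize at each state by the inverse square of that state's visitation frequency. Alternated with one projected gradient step on the reward, this update converges globally in the last iterate for every smooth reward class that makes the objective concave. The duality gap is $\tilde O(1/\sqrt T)$, which is optimal for Frank–Wolfe updates up to a logarithm. Convergence also holds for every fixed ratio of the two stepsizes. The exponent two is forced: for every other power, including the standard unweighted update, there is an instance with at most four states on which the policy stays bounded away from optimality under arbitrarily large timescale separation.

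## 1 Introduction

Imitation learning seeks a policy that reproduces an expert's behavior when no reward is given. Behavioral cloning (Pomerleau, 1991) fits the expert's actions directly. Apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007) and GAIL (Ho and Ermon, 2016) instead solve a min-max problem, in which a reward tries to separate the expert from the learner and the learner tries to close the gap.

Guan, Xu and Liang (2020) asked when policy gradient algorithms solve this problem globally. They gave guarantees for projected policy gradient (PPG), Frank–Wolfe policy gradient (FWPG), trust region policy optimization (TRPO) and natural policy gradient (NPG). Their results have three restrictions.

- The objective must be strongly concave in the reward parameter. Enforcing this with a regularizer changes the problem being solved.
- The reward is re-optimized in an inner loop before every policy step.
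- The bounds concern the average suboptimality of the iterates, not the final policy.

There is a basic obstacle to removing all three. Without strong concavity the problem contains bilinear games, on which gradient and mirror descent dynamics cycle (Mertikopoulos et al., 2018). This rules out the plain single-loop forms of PPG, TRPO and NPG at a fixed stepsize ratio. It does not rule out FWPG, whose step is not linear in the reward. We show that FWPG also fails, for a reason specific to sequential decisions, and that one reweighting of its step repairs it.

### 1.1 Main Contributions

We study FWPG with the stepsize at state $s$ multiplied by $(\zeta(s)/d^\pi(s))^k$, where $\zeta$ is the initial distribution and $d^\pi$ is the discounted state visitation. Standard FWPG has $k=0$.

**Table 1: Guarantees for Frank–Wolfe GAIL after $T$ policy steps.**

| Algorithm | Objective in the reward | Inner loop | Criterion | Guarantee |
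|---|---|---|---|---|
| $k=0$ (Guan et al., 2020) | strongly concave | yes | average over iterates | $O(T^{-1/2})$ |
| $k=2$ (Theorem 1) | concave | no | last iterate | $\tilde O(T^{-1/2})$ |
| $k=2$, any fixed stepsize ratio (Theorem 2) | concave | no | last iterate | $O(T^{-1/4})$ |
| any $k\ne2$ (Theorem 3) | affine | no | any iterate or mixture | can remain $\Omega(1)$ |

Together these results give an exact answer within this family: single-loop Frank–Wolfe GAIL attains global convergence on all concave instances if and only if $k=2$.

The proof uses an energy made of the one-step policy improvement and the squared length of the reward step. The interaction between the two players cancels in this energy, and the Frank–Wolfe step dissipates it. However, changing the policy also moves visitation between states, which can inject energy at a rate proportional to $2-k$. For $k=2$ this term telescopes. For $k\neq2$ we construct instances in which it sustains an oscillation forever.

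### 1.2 Related Work

**Theory for adversarial imitation.** Chen et al. (2020) prove convergence to stationary points. Cai et al. (2019) and Zhang et al. (2020) prove global convergence in structured models. No-regret methods (Syed and Schapire, 2007; Shani et al., 2022) need no strong concavity and attain the rate $T^{-1/2}$, but for a mixture of all past policies. Zhou et al. (2026) obtain faster statistical rates for such a mixture when both players are regularized.

**Last-iterate convergence.** Single-loop policy methods achieve last-iterate convergence through optimism or regularization (Moskovitz et al., 2023; Ding et al., 2023). Kalogiannis et al. (2025) combine regularization with timescale separation in convex Markov games. Alternation alone is not enough: in matrix games it can give a fast ergodic rate while the last iterate never converges (Nan et al., 2026). To our knowledge, Theorems 1 and 2 are the first last-iterate duality gap guarantees on general finite MDPs for a single-loop policy gradient method that uses no regularization, augmentation or optimism.

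**Frank–Wolfe methods.** FWPG is a form of conservative policy iteration (Kakade and Langford, 2002; Bhandari and Russo, 2021). Zahavy et al. (2020) apply Frank–Wolfe in occupancy space, which requires solving an MDP at each step. We use only a greedy step on the current Q-function. On convex sets, plain Frank–Wolfe can fail for nonsmooth objectives (Nesterov, 2018), while smoothing or augmentation gives the rate $T^{-1/2}$ (Lan, 2013; Yurtsever et al., 2019).

**Best-response dynamics.** The best-response gap is a classical Lyapunov function (Hofbauer and Sandholm, 2009). Adding the squared speed of the payoff mechanism comes from passivity theory (Fox and Shamma, 2013), which Martinez-Piazuelo et al. (2022) use for constrained population games. This is the single-state, continuous-time antecedent of our energy. Our contributions are its extension to MDPs through the inverse-square weight, the finite-time analysis of the discrete greedy update, and the necessity of the exponent.

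## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathsf P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\zeta$. Policies are directly parameterized. We use the unnormalized visitation measures

$$d^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s),\qquad x^\pi(s,a)=d^\pi(s)\pi(a|s).$$

The value of $\pi$ under a reward $r$ is $V(\pi,r)=\langle x^\pi,r\rangle$. Let $Q^\pi_r$ and $A^\pi_r$ be the Q-function and the advantage function. The performance difference lemma (Kakade and Langford, 2002) states that

$$\langle x^{\pi'}-x^\pi,r\rangle=\sum_s d^{\pi'}(s)\sum_a\pi'(a|s)A^\pi_r(s,a).\tag{1}$$

### 2.2 Generative Adversarial Imitation Learning

Given an expert $\pi_E$, rewards $r_\alpha$ with $\alpha\in\Lambda\subset\mathbb R^q$, and a regularizer $\psi$ that may be zero, GAIL solves

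$$\min_\pi\max_{\alpha\in\Lambda}F(\pi,\alpha):=V(\pi_E,r_\alpha)-V(\pi,r_\alpha)-\psi(\alpha).$$

Let $g(\pi)=\max_\alpha F(\pi,\alpha)$ and $g^*=\min_\pi g(\pi)$. We measure progress by

$$\mathrm{Gap}(\pi,\alpha)=g(\pi)-\min_{\pi'}F(\pi',\alpha).$$

Both $g^*$ and $F(\pi,\alpha)$ lie between the two terms on the right. Hence the gap bounds both $g(\pi)-g^*$ and $|F(\pi,\alpha)-g^*|$.

> **Algorithm 1: Single-loop weighted FWPG-GAIL**
>
> **Input:** exponent $k$, stepsizes $\eta,\beta>0$, initial point $(\pi_0,\alpha_0)$.
>
> For $t=0,1,2,\dots$:
> 1. Let $e_t$ be any deterministic policy that is greedy for $Q^{\pi_t}_{r_{\alpha_t}}$.
> 2. Set $w_t(s)=\big(\zeta(s)/d^{\pi_t}(s)\big)^k$.
> 3. Set $\pi_{t+1}(\cdot|s)=\pi_t(\cdot|s)+\eta\,w_t(s)\big(e_t(\cdot|s)-\pi_t(\cdot|s)\big)$.
> 4. Set $\alpha_{t+1}=P_\Lambda\big(\alpha_t+\beta\nabla_\alpha F(\pi_{t+1},\alpha_t)\big)$.

Here $P_\Lambda$ is Euclidean projection. Step 3 uses only $d^{\pi_t}$ and $Q^{\pi_t}$, the two factors of the policy gradient. Since $d^\pi\ge\zeta$, it produces a policy whenever $k\ge0$ and $\eta\le1$. For $k<0$ it does so when $\eta$ is small enough.

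### 2.3 Technical Preliminaries

**Assumption 1.** $\zeta(s)>0$ for every $s$.

Define $\kappa=\max_{\pi,s}d^\pi(s)/\zeta(s)$. Then

$$\frac1{1-\gamma}\le\kappa\le C_d:=\frac1{(1-\gamma)\min_s\zeta(s)}.$$

The constant $C_d$ also enters the FWPG bound of Guan et al. (2020).

**Assumption 2.** $\Lambda$ is compact and convex, and $r_\alpha(s,a)$ and $\psi(\alpha)$ are twice continuously differentiable near $\Lambda$. A constant $B\ge1$ bounds the diameter of $\Lambda$ and, on $\Lambda$, each of $|r_\alpha(s,a)|$, $\|\nabla r_\alpha(s,a)\|$, $\|\nabla^2r_\alpha(s,a)\|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$.

**Assumption 3.** $\nabla^2_\alpha F(\pi,\alpha)\preceq0$ for all $\pi$ and all $\alpha\in\Lambda$.

Assumption 3 covers unregularized linear rewards. It also covers the logistic discriminator of Ho and Ermon (2016) when its logits are linear in $\alpha$.

Throughout, $C$ and $c$ are positive constants that may change between lines. Unless stated otherwise, $C$ and $1/c$ are bounded by polynomials in $\kappa$ and $B$, with no further dependence on $|\mathcal S|$, $|\mathcal A|$ or $q$.

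Write $d_t=d^{\pi_t}$, $x_t=x^{\pi_t}$, $r_t=r_{\alpha_t}$, $A_t=A^{\pi_t}_{r_t}$ and $\Delta_t=\alpha_{t+1}-\alpha_t$. For each state, define

$$M_t(s)=\max_aA_t(s,a)\ge0,\qquad \delta_t(s)=\frac{d_{t+1}(s)}{d_t(s)}-1,\qquad J_t(s)=d_{t+1}(s)w_t(s)M_t(s).$$

Suppressing the argument $s$ in sums, set

$$\Gamma_t=\sum_sJ_t,\qquad K_t=\frac{\|\Delta_t\|^2}{2\beta\eta},\qquad E_t=\sum_s(1-2\delta_t)J_t+K_t.$$

By (1), $\eta\Gamma_t=\langle x_{t+1}-x_t,r_t\rangle$ is the improvement made by the policy step. We call $E_t$ the energy.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and $\nabla_\alpha^2F\preceq\omega I$ for some $\omega\ge0$. If $k=2$ and $\eta,\beta\le c$, then*

$$E_{t+1}\le E_t-\frac{\eta}{\kappa^2}\Gamma_t+C\eta(\eta+\beta)(1+K_t)+4\beta\omega K_t.\tag{2}$$

Assumption 3 is the case $\omega=0$. The slack $\omega$ is used only to handle sampling error.

The exponent has a geometric explanation. Along a line $x+\tau z$ of occupancy measures,

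$$d(s)^2\,\frac{\mathrm d}{\mathrm d\tau}\pi(a|s)=z(s,a)\sum_{a'}x(s,a')-x(s,a)\sum_{a'}z(s,a'),$$

which does not depend on $\tau$. Thus a fixed policy direction, weighted by $d^{-2}$, moves the occupancy measure in a straight line at constant speed.

## 3 Global Convergence of Single-Loop GAIL Algorithms

### 3.1 Inverse-Square FWPG-GAIL

**Theorem 1.** *Suppose Assumptions 1–3 hold. Run Algorithm 1 with $k=2$ and $\eta,\beta\le c$ from any initial point. Then for every $T$,*

$$\mathrm{Gap}(\pi_T,\alpha_T)\le C\left[\Big(1+\frac\beta\eta\Big)e^{-c\eta T}+\beta+\frac\eta\beta\right].$$

*In particular, take $\eta=\log T/(cT)$ and $\beta=\sqrt\eta$, with $T$ large enough that both are at most $c$. Then*

$$g(\pi_T)-g^*\le\mathrm{Gap}(\pi_T,\alpha_T)\le C\sqrt{\frac{\log T}{T}}.$$

Thus $\tilde O(\epsilon^{-2})$ policy steps and the same number of reward steps produce an $\epsilon$-optimal final policy. The final reward is an $\epsilon$-optimal solution of the dual problem.

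The rate is optimal for Frank–Wolfe updates up to the logarithm, by the usual sparsity argument (Jaggi, 2013; Lan, 2013). Take one state, $\gamma=1/2$, $2(T+1)$ actions and a uniform expert. Let $r_\alpha(a)=\alpha_a$ on the Euclidean unit ball and $\psi=0$, so that $\kappa=B=2$. From a deterministic start, any method that mixes in one action per step leaves at least $T+1$ actions unused. Therefore $g(\pi_T)-g^*=2\|\pi_T-\pi_E\|\ge(T+1)^{-1/2}$.

The guarantee carries over to sampled data.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let the constants depend on $C_d$ in place of $\kappa$. Draw $N$ independent transitions from each state-action pair and $N$ independent pairs from $(1-\gamma)x^{\pi_E}$. Run Algorithm 1 with $k=2$ and the tuned stepsizes of Theorem 1 on the empirical kernel and empirical expert measure. If $N\ge CT(|\mathcal S||\mathcal A|+\log(1/\xi))$, then with probability at least $1-\xi$ the gap in the true problem is at most $C\sqrt{\log T/T}$.*

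For a fixed MDP this uses $\tilde O(\epsilon^{-2})$ samples. Unlike the algorithms of Guan et al. (2020), this sampled version is model-based.

The tuned stepsizes make the reward faster than the policy. This improves our bound, but convergence does not require it.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix any $\rho>0$. Let the constants also depend on $\rho$. Run Algorithm 1 with $k=2$, $\eta\le c$ and $\beta=\rho\eta$ from any initial point. Then*

$$\mathrm{Gap}(\pi_T,\alpha_T)\le C\eta^{3/8}\qquad\text{for all }T\ge2\eta^{-3/2}.$$

*In particular, $\eta=(2/T)^{2/3}$ gives a gap of $O(T^{-1/4})$.*

For comparison, take one state, two actions with rewards $\pm\alpha$, a uniform expert and $\psi=0$. Let $m$ be the difference of the two action probabilities. Near the solution, the small-step limits of PPG, TRPO and NPG all have the form $\dot m=u(m)\alpha$, $\dot\alpha=-\rho m/(1-\gamma)$, with $u>0$. They conserve

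$$\frac{\alpha^2}2+\frac{\rho}{1-\gamma}\int_0^m\frac{z}{u(z)}\,\mathrm dz,$$

so they cycle for every $\rho$.

### 3.2 FWPG-GAIL with Any Other Exponent

**Theorem 3.** *For every real $k\ne2$ there is an instance satisfying Assumptions 1–3, with at most four states and three actions, $\psi=0$, and rewards affine in a scalar $\alpha$, that has the following property.*

*There are $c_0,g_0>0$ and a nonempty open set $O$ of policies such that, whenever $\beta\le c_0$, $\eta\le c_0\beta$, $\pi_0\in O$ and $\alpha_0\in\Lambda$, Algorithm 1 satisfies*

$$g(\pi_t)-g^*\ge g_0\qquad\text{for every }t.$$

*The same bound holds for any policy whose occupancy measure is a convex combination of the $x_t$. For $k=0$, two states suffice and $g_0=0.08$.*

The instance and $g_0$ do not depend on the stepsizes, so increasing the timescale separation does not help.

Multiplying all rewards by a positive constant leaves the greedy policies unchanged and has the effect of multiplying $\beta$ by that constant. Hence there is also a counterexample for each prescribed ratio $\beta/\eta$. Theorems 1–3 therefore give the following characterization.

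**Corollary 2.** *Let $\beta=\sqrt\eta$, or let $\beta=\rho\eta$ for a fixed $\rho>0$. Algorithm 1 satisfies*

$$\lim_{\eta\to0}\ \limsup_{t\to\infty}\ g(\pi_t)=g^*$$

*for every instance obeying Assumptions 1–3 and every initial point if and only if $k=2$.*

An inner loop can even be harmful. On the two-state instance, replacing step 4 by exact maximization can prevent convergence for both $k=0$ and $k=2$ (Appendix C.2).

## 4 Conclusion

With inverse-square state weights, one greedy policy step and one reward gradient step per iteration solve every smooth concave GAIL problem under Assumption 1, in the last iterate. No other power of the visitation frequency does so. The proof uses the expert only through a smooth function of $\alpha$, so it also applies to Lagrangians of constrained MDPs with a bounded multiplier set.

The results concern tabular policies, and the constants depend polynomially on $\kappa$. We do not know whether the exponent $1/4$ in Theorem 2 is tight, or whether a model-free version can match Corollary 1.

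# Supplementary Materials

## A Proof of Proposition 1

Assumption 2 gives $\|\nabla_\alpha F\|\le L$ and $\|\nabla^2_\alpha F\|\le L$ with $L=3\kappa B$. In Appendices A and B we take $c$ small enough that $\beta L\le1$ and $\eta\kappa\le1/8$. We first establish three lemmas.

**Lemma 1.** *For $k=2$ and every state $s$,*

$$|\delta_t(s)|\le\kappa\eta,\qquad\|x_{t+1}-x_t\|_1\le(\kappa+2)\eta,$$

$$0\le J_t(s)\le C\zeta(s),\qquad|J_{t+1}(s)-J_t(s)|\le C\zeta(s)(\eta+\|\Delta_t\|).$$

*Proof.* Let $\mathsf P_\pi$ be the state transition matrix of $\pi$. Subtracting the equations $d^\pi=\zeta+\gamma\mathsf P_\pi^\top d^\pi$ for two consecutive policies gives

$$d_{t+1}-d_t=\eta\,(I-\gamma\mathsf P_{\pi_{t+1}}^\top)^{-1}\gamma(\mathsf P_{e_t}-\mathsf P_{\pi_t})^\top(w_td_t),$$

where $0\le w_td_t\le\zeta$ entrywise.

For any $\pi'$, the vector $\zeta+(I-\gamma\mathsf P_{\pi_{t+1}}^\top)^{-1}\gamma\mathsf P_{\pi'}^\top\zeta$ is the visitation measure obtained by playing $\pi'$ once and $\pi_{t+1}$ afterwards. It is at most $\kappa\zeta$, because the discounted number of visits to a given state is maximized by a stationary policy. Thus $d_{t+1}-d_t$ is a difference of two vectors lying between $0$ and $\eta\kappa\zeta$.

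This proves the first bound. The second follows from $\|x_{t+1}-x_t\|_1\le\|d_{t+1}-d_t\|_1+2\eta\sum_sw_td_t$.

Next, $0\le M_t\le2B\kappa$. The policy changes by at most $2\eta$ in $\ell_1$ at each state, and $\|r_{t+1}-r_t\|_\infty\le B\|\Delta_t\|$. The Bellman equation and $\|(I-\gamma\mathsf P_\pi)^{-1}\|_\infty\le\kappa$ then give $\|A_{t+1}-A_t\|_\infty\le C(\eta+\|\Delta_t\|)$. The last two bounds follow from

$$J_t=\zeta\cdot\frac{\zeta}{d_t}\cdot(1+\delta_t)\cdot M_t,$$

since each of the last three factors is bounded by $C$ and changes by at most $C(\eta+\|\Delta_t\|)$. ∎

Define the interaction term

$$X_t=\eta^{-1}\langle x_{t+2}-x_{t+1},\,r_{t+1}-r_t\rangle.$$

**Lemma 2.** *For every exponent $k$,*

$$\Gamma_{t+1}\le\sum_sJ_t\Big[\delta_{t+1}+(1+\delta_{t+1})(1+\delta_t)^{-k}(1-\eta w_t)\Big]+X_t,\tag{3}$$

*with equality if $e_{t+1}$ is also greedy for $A_t$.*

*Proof.* Fix a state, and let a dot denote summation over actions. We have $\pi_t\cdot A_t=0$, $e_t\cdot A_t=M_t$ and $e_{t+1}\cdot A_t\le M_t$. Hence

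$$\pi_{t+1}\cdot A_t=\eta w_tM_t,\qquad\pi_{t+2}\cdot A_t\le\eta\big[w_t+w_{t+1}(1-\eta w_t)\big]M_t.$$

Apply (1) with base policy $\pi_t$ to both $\pi_{t+2}$ and $\pi_{t+1}$, and subtract:

$$\langle x_{t+2}-x_{t+1},r_t\rangle\le\eta\sum_s\big[(d_{t+2}-d_{t+1})w_t+d_{t+2}w_{t+1}(1-\eta w_t)\big]M_t.$$

The left side equals $\eta(\Gamma_{t+1}-X_t)$. Substituting $d_{t+2}=(1+\delta_{t+1})d_{t+1}$ and $w_{t+1}=(1+\delta_t)^{-k}w_t$ gives (3). The only inequality used was $e_{t+1}\cdot A_t\le M_t$. ∎

**Lemma 3.** *Under the hypotheses of Proposition 1,*

$$K_{t+1}\le K_t-X_t+C\beta\eta(1+K_t)+4\beta\omega K_t.$$

*Proof.* Write

$$\nabla_\alpha F(\pi_{t+2},\alpha_{t+1})-\nabla_\alpha F(\pi_{t+1},\alpha_t)=H\Delta_t-u.$$

Here $H$ is the average of $\nabla^2_\alpha F(\pi_{t+1},\cdot)$ over the segment $[\alpha_t,\alpha_{t+1}]$, and

$$u=\sum_{s,a}(x_{t+2}-x_{t+1})(s,a)\,\nabla r_{\alpha_{t+1}}(s,a).$$

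Since projection is nonexpansive,

$$\begin{aligned}\|\Delta_{t+1}\|^2&\le\|\Delta_t+\beta H\Delta_t-\beta u\|^2\\&\le\|\Delta_t\|^2+2\beta\Delta_t^\top(H+\beta H^2)\Delta_t-2\beta\langle u,\Delta_t\rangle+2\beta^2\|u\|^2\\&\overset{(i)}\le(1+4\beta\omega)\|\Delta_t\|^2-2\beta\langle u,\Delta_t\rangle+2\beta^2\|u\|^2.\end{aligned}$$

Step $(i)$ holds because each eigenvalue $\lambda$ of $H$ satisfies $\lambda\le\omega$ and $0\le1+\beta\lambda\le2$.

Lemma 1 and Taylor's theorem give $\|u\|\le C\eta$ and $|\langle u,\Delta_t\rangle-\eta X_t|\le C\eta\|\Delta_t\|^2$. Divide by $2\beta\eta$ and use $\|\Delta_t\|^2=2\beta\eta K_t$. ∎

*Proof of Proposition 1.* For $k=2$, the bracket in (3) differs from $1+2\delta_{t+1}-2\delta_t-\eta w_t$ by at most $C\eta^2$. Subtracting $2\sum_s\delta_{t+1}J_{t+1}$ from both sides gives

$$\sum_s(1-2\delta_{t+1})J_{t+1}\le\sum_s(1-2\delta_t)J_t-\eta\sum_sw_tJ_t+2\sum_s\delta_{t+1}(J_t-J_{t+1})+C\eta^2+X_t.$$

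We have $w_t\ge\kappa^{-2}$. By Lemma 1, the third sum on the right is at most $C\eta(\eta+\|\Delta_t\|)$. Also $\|\Delta_t\|=\sqrt{2\beta\eta K_t}\le\eta+\beta K_t$. Adding Lemma 3 cancels $X_t$ and proves (2). ∎

This argument places no restriction on how often the greedy policy switches or how ties are broken.

## B Proof of Theorems 1 and 2: Global Convergence for $k=2$

### B.1 Supporting Lemmas

Write $F_t=F(\pi_t,\alpha_t)$, $\mathrm{Gap}_t=\mathrm{Gap}(\pi_t,\alpha_t)$ and $\sigma=\eta/\beta\ge\eta$. Since $|\delta_t|\le1/8$,

$$\tfrac34\Gamma_t+K_t\le E_t\le\tfrac54\Gamma_t+K_t.\tag{4}$$

**Lemma 4.** *Under the hypotheses of Proposition 1, there is a constant $C_1$, polynomial in $\kappa$ and $B$, such that*

$$F_{t+1}\ge F_t-\eta\Gamma_t+\eta K_t,\tag{5}$$

$$\mathrm{Gap}_t\le C_1\big(E_t+\sqrt{\sigma E_t}+\eta+\omega\big).\tag{6}$$

*Proof.* Let $u=\nabla_\alpha F(\pi_{t+1},\alpha_t)$. The projection in step 4 satisfies

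$$\beta\langle u,\alpha-\alpha_{t+1}\rangle\le\langle\Delta_t,\alpha-\alpha_{t+1}\rangle\qquad\text{for all }\alpha\in\Lambda.\tag{7}$$

Taking $\alpha=\alpha_t$ and using $\beta L\le1$ gives $F_{t+1}\ge F(\pi_{t+1},\alpha_t)+\|\Delta_t\|^2/(2\beta)$. Since $F(\pi_{t+1},\alpha_t)=F_t-\eta\Gamma_t$, this is (5).

For the policy part of the gap, (1) and $J_t\ge\frac7{8\kappa}\zeta M_t$ give

$$F_t-\min_\pi F(\pi,\alpha_t)\le\kappa\sum_s\zeta M_t\le2\kappa^2\Gamma_t.$$

For the reward part, Lemma 1 gives $\|u-\nabla_\alpha F(\pi_t,\alpha_t)\|\le C\eta$. By the Hessian bound and (7), every $\alpha\in\Lambda$ satisfies

$$F(\pi_t,\alpha)-F_t\le\langle u,\alpha-\alpha_t\rangle+C(\eta+\omega)\le\Big(\frac B\beta+L\Big)\|\Delta_t\|+C(\eta+\omega).$$

Finally, $L\le1/\beta$ and $\|\Delta_t\|/\beta=\sqrt{2\sigma K_t}$. Adding the two parts and using (4) proves (6). ∎

Inequality (2) dissipates only the policy part of the energy. We use (5) to dissipate the reward part as well. Set

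$$\theta=\min\Big\{\frac1{2\kappa^2},\frac1{4C_1}\Big\},\qquad\Phi_t=E_t-\theta(F_t-g^*).$$

**Lemma 5.** *Under the hypotheses of Proposition 1, if $\omega\le\theta\sigma/16$ and $c$ is small enough, then*

$$\Phi_{t+1}\le\Phi_t-\frac{\theta\eta}2E_t+C\eta(\eta+\beta),\tag{8}$$

$$|\Phi_t-E_t|\le\tfrac12E_t+\sigma.\tag{9}$$

*Proof.* Combining (2) and (5) gives

$$\Phi_{t+1}\le\Phi_t-\eta(\kappa^{-2}-\theta)\Gamma_t-\big[\theta\eta-C\eta(\eta+\beta)-4\beta\omega\big]K_t+C\eta(\eta+\beta).$$

Choose $c$ so that $C(\eta+\beta)\le\theta/4$. The bracket is then at least $\theta\eta/2$. Also $\kappa^{-2}-\theta\ge\theta$, so (4) yields (8).

For (9), use $|F_t-g^*|\le\mathrm{Gap}_t$ and (6), together with $\sqrt{\sigma E_t}\le E_t+\sigma/4$ and $\eta,\omega\le\sigma$. ∎

### B.2 Proof of Theorem 1

We prove the theorem for every $\omega\le\theta\sigma/16$. By (9), $E_t\ge\frac23(\Phi_t-\sigma)$. Substituting into (8) gives

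$$\Phi_{t+1}\le\Big(1-\frac{\theta\eta}3\Big)\Phi_t+C\eta(\beta+\sigma).$$

Since $\|\Delta_0\|\le\beta L$, we have $E_0\le C(1+\beta/\eta)$, and (9) gives $\Phi_0\le\frac32E_0+\sigma$. Iterating,

$$\Phi_T\le C\Big[(1+\beta/\eta)e^{-\theta\eta T/3}+\beta+\sigma\Big].$$

Now (9) gives $E_T\le2(\Phi_T+\sigma)$, and (6) gives $\mathrm{Gap}_T\le C(E_T+\sigma)$. This proves the first claim.

For the tuned stepsizes, $\beta=\sigma=\sqrt\eta$ and the exponential term equals $(1+\eta^{-1/2})/T$. All three are at most $C\sqrt{\log T/T}$. ∎

### B.3 Proof of Corollary 1

Apply Hoeffding's inequality with a union bound over subsets of the sample spaces. With probability at least $1-\xi$, all the empirical distributions have $\ell_1$ error at most

$$\epsilon_N=C\sqrt{\frac{|\mathcal S||\mathcal A|+\log(1/\xi)}N}.$$

Subtracting the visitation equations of the two kernels gives $\|\hat x^\pi-x^\pi\|_1\le\epsilon_N/(1-\gamma)^2$ for every $\pi$. Hence the empirical objective satisfies $|\hat F-F|\le C\epsilon_N$ and $\nabla^2_\alpha\hat F\preceq C\epsilon_NI$ uniformly.

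The empirical MDP has mismatch coefficient at most $C_d$. The preceding proofs use only an upper bound on that coefficient, and use the expert only as a nonnegative vector of mass $1/(1-\gamma)$. They therefore apply to $\hat F$.

Since $\sigma\ge T^{-1/2}$, the condition on $N$ ensures $\omega:=C\epsilon_N\le\theta\sigma/16$. Appendix B.2 then bounds the empirical gap, which differs from the true gap by at most $C\epsilon_N$. ∎

### B.4 Proof of Theorem 2

Now $\omega=0$, $\sigma=1/\rho$, and constants may depend on $\rho$. Since $\|\Delta_t\|\le\beta L$, the sequences $K_t$, $E_t$ and $\Phi_t$ are bounded in absolute value by $C$ for all $t\ge0$. Inequalities (2), (8) and (6) become

$$E_{t+1}\le E_t+C\eta^2,\qquad\Phi_{t+1}\le\Phi_t-c\eta E_t+C\eta^2,\qquad\mathrm{Gap}_t+|\Phi_t|\le C(\sqrt{E_t}+\eta).\tag{10}$$

The last two imply $\Phi_{t+1}\le\Phi_t-2c_2\eta\Phi_t^2+C_2\eta^2$ for some constants $c_2,C_2>0$. Put $\ell=\sqrt{C_2\eta/c_2}$. Then

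$$|\Phi_t|\ge\ell\quad\Longrightarrow\quad\Phi_{t+1}\le\Phi_t-c_2\eta\Phi_t^2.$$

We draw three conclusions.

- If $\Phi_t\le-\ell$ at some time, then $\Phi$ tends to $-\infty$, contradicting boundedness.
- While $\Phi_0,\dots,\Phi_t$ are all at least $\ell$, the reciprocal of $\Phi$ grows by at least $c_2\eta$ per step. Hence $\Phi_t\le1/(c_2\eta t)$.
- Once $\Phi$ is below $\ell$, it never exceeds $\ell+C_2\eta^2$.

Therefore $|\Phi_t|\le C\sqrt\eta$ for all $t\ge\eta^{-3/2}$.

Let $T\ge2\eta^{-3/2}$ and $W=\lfloor\eta^{-5/4}\rfloor$. Summing the second inequality of (10) over $T-W\le t<T$ gives

$$\min_{T-W\le t<T}E_t\le\frac{C\sqrt\eta}{\eta W}+C\eta\le C\eta^{3/4}.$$

The first inequality then gives $E_T\le C\eta^{3/4}+CW\eta^2\le C\eta^{3/4}$. The third gives $\mathrm{Gap}_T\le C\eta^{3/8}$. ∎

## C Proof of Theorem 3: Non-Convergence for $k\ne2$

### C.1 Supporting Lemmas

In this appendix $r_\alpha=r^0+\alpha\phi$, $\Lambda=[-2,1]$ and $\psi=0$. Constants may depend on the instance and on $k$. The policy at a state whose actions are all identical has no effect, so we ignore those coordinates and the ties there.

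Let $y(\pi)=\langle x^{\pi_E}-x^\pi,\phi\rangle=\nabla_\alpha F$ and $w^\pi=(\zeta/d^\pi)^k$. Let $f(\pi,\alpha)$ be the update direction, whose component at state $s$ is $w^\pi(s)(e(\cdot|s)-\pi(\cdot|s))$ for the greedy policy $e$. With $D_\pi$ denoting the derivative in $\pi$, define

$$U_s(\pi,\alpha)=d^\pi(s)w^\pi(s)\max_aA^\pi_{r_\alpha}(s,a),\qquad U=\sum_sU_s,\qquad\lambda_s=D_\pi\log d^\pi(s)[f].$$

For fixed $\pi$, the function $U(\pi,\cdot)$ is convex and piecewise linear.

**Lemma 6.** *Wherever the greedy policy is unique,*

$$D_\pi y[f]=-\partial_\alpha U,\qquad D_\pi U[f]=\sum_sU_s\big[(2-k)\lambda_s-w^\pi(s)\big].$$

*Proof.* By (1), both $-D_\pi y[f]$ and $\partial_\alpha U$ equal $\sum_sd^\pi w^\pi\,e\cdot A^\pi_\phi$.

For the second identity, freeze the reward and take two policy steps with small $\eta$. The greedy policy does not change, so (3) holds with equality and $X_t=0$. Now $\Gamma_t$ is a smooth function of $(\pi_t,\eta)$ that equals $U$ at $\eta=0$. Hence $\Gamma_{t+1}-\Gamma_t=\eta D_\pi U[f]+O(\eta^2)$. Both $\delta_t(s)$ and $\delta_{t+1}(s)$ equal $\eta\lambda_s+O(\eta^2)$. Comparing terms of order $\eta$ in (3) proves the identity. ∎

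In our examples the policy has two coordinates $(p,m)$, and $\partial y/\partial m\ne0$. Thus $\{y=0\}$ is a curve, which we write as $\pi(p)$. For fixed $p$, consider the oscillator

$$\ddot\alpha=-\partial_\alpha U(\pi(p),\alpha),\qquad\alpha(0)=1,\quad\dot\alpha(0)=0.\tag{11}$$

When its solution is periodic, let $\Theta(p)$ be the period and let $\mathrm{Av}_p$ denote the time average over one period.

**Lemma 7.** *Suppose $\pi^\circ=\pi(p^\circ)$ is an interior policy satisfying the following conditions.*

1. *At $p^\circ$, the solution of (11) is periodic with range $[\alpha_-,1]$, where $-2<\alpha_-<1$. The greedy policy is unique on this range except at finitely many interior points. At each such point, exactly two actions of one state tie for the maximum, and their Q-values have different slopes in $\alpha$.*
2. *The $p$-component of $\mathrm{Av}_p[f]$ vanishes at $p^\circ$ and has negative derivative there.*
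3. *$\mathrm{Av}_{p^\circ}\big[D_\pi U[f]\big]>0$.*

*Then for every neighborhood $\mathcal N$ of $\pi^\circ$ there are $c_0>0$ and a nonempty open set $O$ with the following property. If $\beta\le c_0$, $\eta\le c_0\beta$, $\pi_0\in O$ and $\alpha_0\in\Lambda$, then $\pi_t\in\mathcal N$ for all $t$.*

*Proof.* Condition 1 persists near $p^\circ$, and the period and averages vary smoothly with $p$. By Lemma 6, $D_\pi y[\mathrm{Av}_p[f]]=\mathrm{Av}_p[\ddot\alpha]=0$. Together with condition 2, this gives $\mathrm{Av}_{p^\circ}[f]=0$.

By condition 3, we can choose $\gamma_0>0$ and a small closed interval $I$ centered at $p^\circ$, with $\pi(I)$ in the interior of $\mathcal N$, such that

$$\mathrm{Av}_p\big[D_\pi U[f]\big]-D_\pi U(\pi(p),1)\big[\mathrm{Av}_p[f]\big]\ge\gamma_0\qquad(p\in I).\tag{12}$$

We also take $I$ small enough that the averaged $p$-drift points strictly toward $p^\circ$ on $I\setminus\{p^\circ\}$.

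*Rescaling.* Put $\varepsilon=\sqrt{\eta/\beta}$, $h=\sqrt{\eta\beta}=\beta\varepsilon$ and $v_t=y(\pi_t)/\varepsilon$. By Lemma 6, the algorithm reads

$$\pi_{t+1}=\pi_t+\varepsilon hf,\qquad v_{t+1}=v_t-h\,\partial_\alpha U+O(\varepsilon h^2),\qquad\alpha_{t+1}=P_\Lambda(\alpha_t+hv_{t+1}).\tag{13}$$

The functions are evaluated at $(\pi_t,\alpha_t)$. At a tie we use the smooth branch of the selected greedy policy. Below, $o(1)$ refers to $\varepsilon,\beta\to0$, uniformly over $p\in I$.

*One excursion.* Call $t$ a *departure* if $\alpha_t=1$ and $v_t\ge0>v_{t+1}$. Suppose $t_0$ is a departure at which the policy has coordinate $p\in I$. Then $v_{t_0}=O(h)$, and for the next $O(1/h)$ steps the policy stays within $O(\varepsilon)$ of $\pi(p)$.

On each linear piece of $U$, the acceleration in (13) is therefore constant up to $O(\varepsilon)$. The oscillator (11) crosses each breakpoint with speed bounded away from zero, whereas a breakpoint moves by only $O(\varepsilon h)$ per step. Proceeding through the finitely many pieces, we see that $(\alpha_t,v_t)$ follows $(\alpha,\dot\alpha)$ at time $h(t-t_0)$ within $o(1)$ for one excursion. The greedy policy switches exactly once per crossing, and the lower end of $\Lambda$ is not reached.

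On returning to the piece adjacent to $\alpha=1$, the velocity decreases at a rate bounded away from zero, whether or not the projection is active. Let $t_1$ be the time in this piece with $v_{t_1}\ge0>v_{t_1+1}$. Then $h(t_1-t_0)=\Theta(p)+o(1)$, and

$$\pi_{t_1}-\pi_{t_0}=\varepsilon\,\Theta(p)\,\mathrm{Av}_p[f]+o(\varepsilon).\tag{14}$$

*The excursion reaches $\alpha=1$ again.* Suppose instead that $\alpha_{t_1}<1$. Since $\alpha$ is nondecreasing while $v\ge0$, the projection was inactive throughout the excursion. Consider

$$\mathcal E_t=U(\pi_t,\alpha_t)+\tfrac12v_t^2.$$

On a step without a greedy switch, (13) gives $\mathcal E_{t+1}-\mathcal E_t=\varepsilon hD_\pi U[f]+O(h^2)$. Each of the $O(1)$ switching steps contributes $O(h)$. Hence

$$\mathcal E_{t_1}-\mathcal E_{t_0}=\varepsilon\,\Theta(p)\,\mathrm{Av}_p\big[D_\pi U[f]\big]+o(\varepsilon)+O(h).$$

On the other hand, $U$ is increasing in $\alpha$ near $1$, and $v_{t_1}=O(h)$. By (14),

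$$\begin{aligned}\mathcal E_{t_1}-\mathcal E_{t_0}&\le U(\pi_{t_1},1)-U(\pi_{t_0},1)+O(h^2)\\&=\varepsilon\,\Theta(p)\,D_\pi U(\pi(p),1)\big[\mathrm{Av}_p[f]\big]+o(\varepsilon).\end{aligned}$$

Since $h=\beta\varepsilon=o(\varepsilon)$, these two estimates contradict (12) when $c_0$ is small. So $t_1$ is a departure.

*Trapping.* If $p$ lies in the middle half of $I$, the change in (14) is $O(\varepsilon)$ and keeps it in $I$. Otherwise the averaged drift is bounded away from zero, and (14) moves $p$ toward $p^\circ$ by $O(\varepsilon)$. By induction there are infinitely many departures, all with $p\in I$. Between them the policy stays within $O(\varepsilon)$ of $\pi(I)$, and hence in $\mathcal N$.

*Initialization.* Let $O=\{\pi:\|\pi-\pi^\circ\|<R,\ y(\pi)>y_0\}$, where $R$ is small and $y_0>0$ is small enough that $O$ is nonempty. From any $\alpha_0$, the reward parameter reaches $1$ in $O(1/(\beta y_0))$ steps. During these steps the policy moves by $O(\eta/(\beta y_0))=o(1)$, so $y$ remains above $y_0/2$.

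The reward parameter then stays at $1$ until $y$ changes sign. Meanwhile $y$ decreases by at least a constant times $\eta$ per step, so the policy moves by $O(R)$. For small $R$ and $c_0$, the policy stays in $\mathcal N$ and the first departure has $p\in I$. ∎

### C.2 Proof of Theorem 3 for $k=0$

There is an active state and an absorbing state with zero reward, each with initial probability $1/2$. At the active state, actions $+$ and $-$ stay there and earn $-b\pm\alpha$. Action $0$ earns nothing and moves to the absorbing state. The expert plays $0$. Take

$$\gamma=0.99,\qquad b=0.024.$$

Let $p=\pi(+)+\pi(-)$, $m=\pi(+)-\pi(-)$ and $D=1-\gamma p$. The active state has visitation $d=1/(2D)$ and value $V=(-bp+\alpha m)/D$. Its Q-values are $Q(\pm)=-b\pm\alpha+\gamma V$ and $Q(0)=0$.

Since $y=-dm$, the curve $\{y=0\}$ is $\{m=0\}$. On this curve put $z=b/D$. The greedy action is $\operatorname{sign}\alpha$ for $|\alpha|>z$ and $0$ for $|\alpha|<z$, and

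$$U=d\,\big[pz+(|\alpha|-z)_+\big].$$

Take $p^\circ=8/9$, so that $D=0.12$ and $z=1/5$. We check the conditions of Lemma 7.

**Condition 1.** The oscillator has range $[-1,1]$, with simple ties at $\pm z$.

**Condition 2.** If the speed in the flat region is $u$, a quarter period spends time $2(1-z)/u$ outside that region and $z/u$ inside it. The averaged drift of $p$ is therefore

$$\frac{2(1-z)}{2-z}-p.$$

This vanishes at $p^\circ$. Its derivative is negative because $z$ increases with $p$.

**Condition 3.** Here $\lambda=\gamma(\mathbf 1\{|\alpha|>z\}-p)/D$, which has mean zero at $p^\circ$. On the parabolic arcs outside the flat region, $|\alpha|-z$ has mean $\frac23(1-z)$. At $p^\circ$, Lemma 6 gives

$$\begin{aligned}\mathrm{Av}\big[U(2\lambda-1)\big]&=dp\left[\frac23(1-z)\Big(\frac{2\gamma(1-p)}D-1\Big)-z\right]\\&=dp\left[\frac8{15}\cdot\frac56-\frac15\right]=\frac{11}{45}\,dp>0.\end{aligned}$$

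Thus Lemma 7 applies. For every policy, $g(\pi)\ge F(\pi,0)=bpd\ge0$, and $g(\pi_E)=0$. Hence $g^*=0$. Moreover $F(\pi^\circ,0)=4/45>0.08$. Taking $\mathcal N=\{\pi:F(\pi,0)>0.08\}$ proves the claim for the iterates. It extends to mixtures because $F(\cdot,0)$ is affine in the occupancy measure. ∎

*Exact inner maximization.* Since $F$ is affine in $\alpha$, an exact maximizer can always be chosen in $\{-2,1\}$. For that choice and $p\le1/4$, we have $|V|\le(b+|\alpha|)/3$, so $Q(\operatorname{sign}\alpha)>0$ and $p$ increases by $\eta w(1-p)$. For every $k\ge0$ and $\eta<1$ it follows that $\liminf_tp_t\ge(1-\eta)/4$. Hence $g(\pi_t)$ does not tend to zero.

### C.3 Proof of Theorem 3 for $k\notin\{0,2\}$

Take $\gamma=1/2$, states $0,1,2$, and an absorbing state with zero reward. Let $\chi=\operatorname{sign}(2-k)/10$. A small parameter $\nu>0$ will be chosen last.

- State $0$ has zero reward and moves to states $1$ and $2$ with probability $1/2$ each.
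- At state $1$, action *on* earns $\nu(\alpha-3/4)$ and moves to state $2$ with probability $1/2+\chi$. Action *off* earns zero and moves to state $2$ with probability $1/2$. The remaining probability goes to the absorbing state.
- At state $2$, actions $\pm$ earn $\pm\alpha$ and move to the absorbing state.

In this subsection, subscripts on $d$, $w$ and $\zeta$ denote states. Set $\zeta_0=1/2$. If $k>0$, take $\zeta_1=1/4$ and $\zeta_2$ small. If $k<0$, take $\zeta_2=1/4$ and $\zeta_1$ small. The remaining mass goes to the absorbing state. In both cases $d_1,d_2\in[1/8,2]$, and

$$\frac{w_2}{w_1}=\Big(\frac{\zeta_2d_1}{\zeta_1d_2}\Big)^k$$

can be made arbitrarily small.

Let $p=\pi(\textit{on}\,|1)$ and $m=\pi(+|2)-\pi(-|2)$. Then $d_1$ is constant, and $d_2=d_2(p)$ is affine with slope $\gamma\chi d_1$. The expert has $p=0$ and $m=\nu d_1/(4d_2(0))$, so

$$y=\nu d_1(1/4-p)-d_2(p)\,m.$$

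At state $1$, the difference of the two Q-values is $\nu(\alpha-3/4)+\gamma\chi\alpha m$. On $\{y=0\}$ and near $p=1/4$, the greedy action is therefore *on* above the threshold

$$z(p)=\frac{3/4}{1+\gamma\chi d_1(1/4-p)/d_2(p)}$$

and *off* below it. This threshold does not depend on $\nu$, and $|z'(1/4)|\le0.6$.

On the same curve, $U_2=d_2w_2|\alpha|+O(\nu)$ and $U_1=O(\nu)$. Expressed through $z(p)$, the oscillator's period and averages are smooth in $(p,\nu)$ up to and including $\nu=0$. We check the conditions of Lemma 7.

**Condition 1.** For small $\nu>0$ the range is $[-1+O(\nu),1]$, with simple ties at $0$ and $z(p)$.

**Condition 2.** At $\nu=0$ the orbit consists of two symmetric parabolic arcs. It spends a fraction $\frac12\sqrt{1-z}$ of its time above $z$. The averaged drift of $p$ is

$$w_1\Big(\tfrac12\sqrt{1-z(p)}-p\Big).$$

It vanishes at $p=1/4$, where its derivative is at most $-0.7w_1$. By the implicit function theorem, condition 2 holds for small $\nu$ at a point $p^\circ=1/4+O(\nu)$.

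**Condition 3.** At $\nu=0$ and $p=1/4$,

$$\lambda_2=\frac{\gamma\chi d_1w_1}{d_2}\Big(\mathbf 1\{\alpha>3/4\}-\frac14\Big).$$

The mean of $|\alpha|$ is $2/3$, and its mean on $\{\alpha>3/4\}$ is $11/12$. Hence the mean of $|\alpha|(\mathbf 1\{\alpha>3/4\}-1/4)$ is $1/16$. Lemma 6 gives

$$\mathrm{Av}_{p^\circ}\big[D_\pi U[f]\big]=d_2w_2w_1\left[\frac{(2-k)\chi\,\gamma d_1}{16\,d_2}-\frac23\,\frac{w_2}{w_1}\right]+O(\nu).$$

Since $(2-k)\chi>0$, the bracket is positive once $w_2/w_1$ is small enough. Fix $\zeta$ accordingly, and then take $\nu$ small enough that the whole expression is positive.

Thus Lemma 7 applies. Here $F(\pi,0)=\frac34\nu d_1p\ge0$ and $g(\pi_E)=0$, so $g^*=0$. Taking $\mathcal N=\{p>1/8\}$ gives $g_0=3\nu d_1/32$. The bound extends to mixtures as before, which completes the proof of Theorem 3. ∎
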